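# Matching a Normalizing Flow Can Require Simulating Half of It

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous Normalizing Flows (CNFs) are usually trained by matching a target probability path that can be sampled without solving the flow's ODE. Gaussian noising is known to be a poor path for some data. This leaves open whether a better designed, minibatch-coupled or learned path always recovers the expressive power of likelihood training. We prove, in the random oracle model, that it does not.

We construct a CNF on the $d$-dimensional torus with $T$ coupling layers, whose vector field calls the oracle once per evaluation. If a training point may be produced with $T/2$ rounds of oracle calls, the probability path divergence (PPD) can be made zero. With one round fewer, no path and no vector field do noticeably better than the mixture path with the zero field, a model that outputs pure noise. This holds even if the number of parameters, the batch size, the number of oracle calls, the speed of the field and the Fisher information of the path are all allowed to be $2^{\Omega(d)}$. In the same setting flow matching has an error floor, and the variational bound of a diffusion model loses $\Omega(d)$ nats.

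## 1. Introduction

A CNF (Chen et al., 2018) transports a prior to a model distribution along a learned vector field. Maximum likelihood constrains only the end of this transport, so the model may take whichever route it represents most easily. The price is an ODE solve for every training point.

Ben-Hamu et al. (2022) removed that cost by prescribing the route. They choose a target path $p_t$ from noise to data that is easy to sample, and minimize the residual of the mass conservation equation along it. Their loss, the PPD, accepts a general path on a general manifold, and vanishes on every field that generates the path. Flow matching and its relatives use the same plan with a regression loss (Lipman et al., 2023; Liu et al., 2023; Albergo & Vanden-Eijnden, 2023; Chen & Lipman, 2024).

The path is the main design choice in these methods. Later work couples it through minibatches (Pooladian et al., 2023; Tong et al., 2024) or learns it together with the field (Bartosh et al., 2024; Li et al., 2026). Behind this effort lies a basic question:

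*If a small CNF generates the data, is there a path that can be sampled without simulation and that some small CNF can match?*

Existing lower bounds concern particular paths, so they cannot answer it. We give a negative answer in the random oracle model, where the layers of the true flow are black boxes available to the learner. The result has the following properties.

(i) It covers fixed, learned and minibatch-coupled paths, on any manifold.

(ii) It covers all vector fields within an exponential budget, and all training algorithms, since the parameters may be an arbitrary function of the data distribution.

(iii) The amount of simulation needed is determined exactly. It is half the depth of the true flow.

(iv) Below this threshold the optimal PPD is also determined, up to an exponentially small error, and a model that does nothing attains it.

The difficulty is that an arbitrary path has no noise level at which to look for a hard denoising problem. We instead build a test function from the path itself. It measures how well a short weighted list, chosen after seeing $(t,x)$, covers the support of the data. It must rise from $t=0$ to $t=1$. Because the list is optimal, a field that cannot find the relevant data point produces no net flux of this function. The rise therefore has to be paid for by the loss. Section 4 compares the result with earlier work.

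## 2. Preliminaries

Let $\mathcal M$ be a connected, complete Riemannian manifold without boundary. A *probability path* is a smooth function $p:[0,1]\times\mathcal M\to\mathbb R_{>0}$ such that each $p_t$ is a probability density. We write $\mathbb E_p$ for expectation over uniform $t\in[0,1]$ and $x\sim p_t$. A *field* is a locally Lipschitz, time-dependent vector field. The residual of a field $u$ along $p$ is

$$
r[p,u]=\partial_t\log p+\langle\nabla\log p,u\rangle+\operatorname{div}u=\frac{\partial_tp+\operatorname{div}(pu)}{p}. \tag{1}
$$

For an integer $\ell\ge1$, the PPD is $\mathrm d_\ell(p\,\|\,v)=\mathbb E_p|r[p,v]|^\ell$. Ben-Hamu et al. show that, for smooth bounded $v$, it vanishes exactly when the CNF of $v$ generates $p$. They also show that $\mathrm d_1$ bounds the $L^1$ error of the model density. This guarantee is empty once $\mathrm d_1\ge2$.

Logarithms are natural, and total variation (TV) takes values in $[0,1]$. Throughout, $b$ is a sufficiently large integer, and

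$$
K=2^b,\qquad n=240b,\qquad d=2n,\qquad T=2h\le K^{1/3},
$$

where $h\ge1$ is an integer. Thus $2^n=K^{240}$ and $K=2^{d/480}$. Constants in $O(\cdot)$ are absolute.

An *oracle* is a tuple $f=(f_1,\dots,f_T)$ of functions $\{0,1\}^n\to\{0,1\}^n$. A query $(j,c)$ returns $f_j(c)$. A *round* is a set of queries that are all chosen before any of them is answered. Between queries an algorithm may perform any measurable computation. Algorithms are defined, and obey their resource bounds, for every sequence of answers. A *random oracle* is a uniformly distributed $f$.

## 3. Limits of matching CNF and target probability

### 3.1 The data distribution

A *seed* is a string $a\in\{0,1\}^{20b}$, so there are $K^{20}$ seeds. The *chain* of $a$ consists of the labels

$$
c_0(a)=0,\qquad c_1(a)=(a,0,\dots,0),\qquad c_{j+1}(a)=c_{j-1}(a)\oplus f_j(c_j(a))\quad(1\le j\le T).
$$

Let $\mathbb T=\mathbb R/\mathbb Z$. We represent a bit by the point $0$ or $\frac12$, and write $\rho_0$ for coordinatewise rounding to bits. View $\mathbb T^d$ as two registers of $n$ coordinates, numbered $0$ and $1$. The *teacher* is the following CNF, started from the uniform density.

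- **Stage 0** moves coordinate $i$ along the von Mises densities proportional to $\exp(\kappa\cos 2\pi k_ix_i)$, with $\kappa$ going from $0$ to $\kappa_1=n^2T$. Here $k_i=2$ for the first $20b$ coordinates of register 1, and $k_i=1$ otherwise.
- **Stage $j$**, for $1\le j\le T$, freezes register $j\bmod 2$, whose content we call $x'$. It translates the other register by $\frac12 f_j(\rho_0(x'))\prod_i\chi(x'_i)$. Here $\chi:\mathbb T\to[0,1]$ is a fixed smooth function that equals $1$ within distance $\frac18$ of $\{0,\frac12\}$ and vanishes near $\{\frac14,\frac34\}$.

Each stage takes time $1/(T+1)$ and follows a fixed smooth schedule that is constant near its ends. Stages $1,\dots,T$ are additive coupling layers (Dinh et al., 2015), and they carry out the Feistel recursion above. We let $p^f_{\rm data}$ be the teacher's final density.

### 3.2 Target paths

**Definition 1.** A *matching scheme of depth $D$* consists of a manifold $\mathcal M$, a measurable readout $\rho:\mathcal M\to\{0,1\}^d$, and the following objects for each parameter $\theta\in\{0,1\}^K$:

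- a prior density $\pi_\theta$ on $\mathcal M$;
- a *path sampler*, which receives $t$, private randomness and $K$ independent samples of $p^f_{\rm data}$, makes at most $K$ queries in at most $D$ rounds, and returns a point of $\mathcal M$;
- a deterministic *network*, which receives $(t,x)$, makes at most $K$ fully adaptive queries, and returns $v(t,x)\in T_x\mathcal M$ with $|v(t,x)|\le K$.

**Definition 2.** A parameter $\theta$ is *$(\varepsilon,\Lambda)$-admissible for $f$* if $v$ is a field and the sampler's output laws form a probability path $p$ with

$$
p_0=\pi_\theta,\qquad \mathrm{TV}\big(\rho_*p_1,\ \rho_{0*}p^f_{\rm data}\big)\le\varepsilon,\qquad \mathbb E_p|\nabla\log p|^2\le\Lambda^2 .
$$

These definitions quantify the requirements that Ben-Hamu et al. place on a target path. The main example is $\mathcal M=\mathbb T^d$ with $\rho=\rho_0$. Other choices allow ambient, padded and latent spaces.

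Kernel paths, geodesic interpolants and minibatch optimal transport make no queries, so they have depth $0$. A learned path may use $\theta$ freely and apply the teacher's layers, up to $D$ in sequence. The scheme is fixed before $f$ is drawn, but $\theta$ may depend on $f$ in any way. In particular, $\theta$ can encode both an architecture and its weights.

### 3.3 The simulation threshold

With depth $T/2$ the data can be matched exactly.

**Theorem 1.** *For every $f$, the teacher's field $v^\star$ is smooth and is evaluated with at most one query. Its speed and its Lipschitz constant in $x$ are polynomial in $d$ and $T$. There is a scheme of depth $T/2$ on $\mathbb T^d$, with no trained parameters and with network $v^\star$, that is $(0,O(d^{5/2}T))$-admissible and has $\mathrm d_\ell(p\,\|\,v^\star)=0$ for all $\ell$.*

The proof is in Appendix A. To describe smaller depths, put

$$
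\eta_\ell(s)=\big(s^{1-\ell}+(1-s)^{1-\ell}\big)^{1/\ell},\qquad \Gamma_\ell(\varepsilon)=\int_0^{1-\varepsilon}\eta_\ell(s)\,ds .
$$

For example, $\Gamma_1(\varepsilon)=2(1-\varepsilon)$ and $\Gamma_2(0)=\pi$.

**Theorem 2.** *Fix a scheme of depth $D<T/2$, an integer $\ell\ge1$ and $\varepsilon\in[0,1)$. With probability at least $1-K^{-100}$ over a random oracle, every $(\varepsilon,K)$-admissible $\theta$ satisfies*

$$
\mathrm d_\ell(p\,\|\,v)^{1/\ell}\ \ge\ \Gamma_\ell(\varepsilon)-O(\ell K^{-1/\ell}). \tag{2}
$$

*Conversely, there is a scheme of depth $0$, with uniform prior and $v\equiv0$, that is $(\varepsilon,K)$-admissible and has $\mathrm d_\ell^{1/\ell}\le\Gamma_\ell(\varepsilon)$ for every $f$.*

So even when path and field are optimized jointly, a model that outputs noise is nearly optimal. Regression losses meet the same obstruction.

**Theorem 3.** *Fix a scheme of depth $D<T/2$, $\varepsilon\in[0,1)$ and $0<\Lambda\le K$. For each $\theta$ fix a bounded measurable schedule $\sigma:[0,1]\to(0,\infty)$. With probability at least $1-K^{-100}$ over a random oracle, the following holds. For every $(\varepsilon,\Lambda)$-admissible $\theta$ and every field $u$ with $r[p,u]=0$,*

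$$
\Lambda\,\big(\mathbb E_p|v-u|^2\big)^{1/2}\ \ge\ (1-\varepsilon)\log K-K^{-1}, \tag{3}
$$

$$
\mathbb E_p\,\frac{|v-(u+\sigma\nabla\log p)|^2}{4\sigma}\ \ge\ (1-\varepsilon)\log K-K^{-1}. \tag{4}
$$

Recall that $\log K=\Omega(d)$. When $u$ is the marginal flow matching field, $\mathbb E_p|v-u|^2$ is the excess flow matching loss. For example, the product von Mises kernel path with final concentration $8\log d$ has $\varepsilon=o(1)$ and $\Lambda=O(\sqrt d\log d)$. Its excess loss is therefore $\Omega(d/\log^2d)$.

The drift $u+\sigma\nabla\log p$, with noise $\sqrt{2\sigma}\,dB_t$, has marginals $p_t$. The left side of (4) is Girsanov's expression for the KL divergence between that process and the model with drift $v$. It is the excess loss in variational training of diffusion models (Song et al., 2021).

Both theorems rest on the next lemma. Call $f$ *collision-free* if, at each level $1\le j\le T$, different seeds have different labels $c_j(a)$. Given distinct labels at one level, the labels at the next are independent and uniform. A random oracle therefore has a collision with probability at most $TK^{-200}$.

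**Lemma 1.** *Fix a scheme of depth $D<T/2$, a parameter $\theta$, and $\Lambda\le K$. Let $\mathcal F$ be a set of collision-free oracles, of probability at least $e^{-2K}$, for each of which $\theta$ is $(\varepsilon,\Lambda)$-admissible. Then there are a nonempty $\Omega\subset\mathcal F$ and smooth functions $\varphi^f:[0,1]\times\mathcal M\to(0,\log K)$, $f\in\Omega$, with the properties below.*

*Draw $f$ uniformly from $\Omega$, $t$ uniformly from $[0,1]$, and $x\sim p^f_t$. Put $z=(t,x)$ and $G=\nabla\varphi^f(z)$. Write $\mathbb E_t,\mathbb E_z$ for expectations given $t$ and given $z$, and let $m(t)=\mathbb E_t\varphi$. Then:*

*(a) $m(0)=O(K^{-2})$ and $m(1)\ge(1-\varepsilon)\log K-O(K^{-2})$.*

*(b) $\mathbb E_z\partial_t\varphi=0$, $\ \mathbb E_z|G|^2\le\mathbb E_z\langle\nabla\log p,G\rangle$, and $\mathbb E|G|^2\le\Lambda^2$.*

*(c) $\int_0^1|\mathbb E_t\langle v,G\rangle|\,dt=O(K^{-2})$.*

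The functions $\varphi^f$ are constructed in Section 3.4, and the lemma is proved in Appendix B. We first deduce the theorems.

**Common steps.** Consider one of the inequalities (2)–(4). It suffices to show that the collision-free oracles for which some admissible $\theta$ violates it have probability less than $e^{-K}$. Suppose they do not. Since there are $2^K$ parameters, a single $\theta$ violates the inequality on a set $\mathcal F$ of probability at least $e^{-2K}$. Apply Lemma 1 to this set. We will prove the inequality with the loss averaged over $\Omega$, which is a contradiction.

Let $u^f$, $f\in\Omega$, be fields with residuals $r=r[p^f,u^f]$, and suppose that $\mathbb E|u|^2+\mathbb E|r|<\infty$. Then $m$ is absolutely continuous, and for almost every $t$,

$$
m'(t)=\mathbb E_t\langle u,G\rangle+\mathbb E_t[r\varphi],\qquad \mathbb E_tr=0. \tag{5}
$$

To see this, fix $o\in\mathcal M$ and let $\zeta_k=\min\{1,(2-\operatorname{dist}(o,\cdot)/k)_+\}$. This cutoff has compact support by completeness. Integrating (1) by parts gives

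$$
\tfrac{d}{dt}\mathbb E_t[\zeta_k\varphi]=\mathbb E_t\big[\zeta_k(\partial_t\varphi+\langle u,G\rangle+r\varphi)+\varphi\langle u,\nabla\zeta_k\rangle\big].
$$

The $\partial_t\varphi$ term vanishes by (b). Integrate in time and let $k\to\infty$, using dominated convergence and $|\nabla\zeta_k|\le1/k$. This proves the first identity in (5). Replacing $\varphi$ by $1$ proves the second.

**PPD case.** Take $u=v$. Put $\bar\varphi=\varphi/\log K$, $\bar m=m/\log K$ and $\alpha(t)=\mathbb E_t[r\bar\varphi]$. By (5), also $\alpha=-\mathbb E_t[r(1-\bar\varphi)]$. Hölder's inequality gives

$$
|\alpha|^\ell\,\bar m^{1-\ell}\le\mathbb E_t[\bar\varphi|r|^\ell],\qquad |\alpha|^\ell(1-\bar m)^{1-\ell}\le\mathbb E_t[(1-\bar\varphi)|r|^\ell].
$$

Adding them, we get $\eta_\ell(\bar m)|\alpha|\le(\mathbb E_t|r|^\ell)^{1/\ell}$. Let $\Theta(s)=\int_0^s\min\{\eta_\ell,2K\}$. By (5),

$$
\tfrac d{dt}\Theta(\bar m)\le(\mathbb E_t|r|^\ell)^{1/\ell}+2K|\mathbb E_t\langle v,G\rangle| .
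$$

Integrate, and use (a), (c) and Jensen's inequality:

$$
(\mathbb E|r|^\ell)^{1/\ell}\ge\Theta(1-\varepsilon)-O(K^{-1}).
$$

Since $\eta_\ell(s)\le2\min\{s,1-s\}^{1/\ell-1}$, the truncation acts only within $1/K$ of the endpoints. Hence $\Theta(1-\varepsilon)\ge\Gamma_\ell(\varepsilon)-4\ell K^{-1/\ell}$, and (2) follows.

For the converse, take $p_t=1-s(t)+s(t)p^f_{\rm data}$ on $\mathbb T^d$, where $s(0)=0$ and $\eta_\ell(s)s'=\Gamma_\ell(\varepsilon)$. Then $s(1)=1-\varepsilon$. The schedule is smooth, as one sees in the variable $s^{1/\ell}$ near $0$ and $(1-s)^{1/\ell}$ near $1$. Sampling needs no queries. The Fisher information is at most $K^2$, by convexity and (11) below. Finally, $|p_{\rm data}-1|^\ell\le p_{\rm data}^\ell+1$ gives

$$
\int|r[p,0]|^\ell p_t=|s'|^\ell\int\frac{|p_{\rm data}-1|^\ell}{p_t^{\ell-1}}\le\big(s'\eta_\ell(s)\big)^\ell=\Gamma_\ell(\varepsilon)^\ell .
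$$

This proves Theorem 2. ∎

**Flow matching and diffusion cases.** For each $f\in\Omega$ choose a violating field $u^f$. Put $e=v-u-\sigma\nabla\log p$, with $\sigma=0$ in the case of (3). The violation makes $e$, and hence $u$, square integrable. Apply (5) with $r=0$, together with (a)–(c):

$$
(1-\varepsilon)\log K-O(K^{-2})\le\mathbb E\langle u,G\rangle\le O(K^{-2})+\mathbb E\big[|e||G|-\sigma|G|^2\big].
$$

For $\sigma=0$ the last expectation is at most $\Lambda(\mathbb E|e|^2)^{1/2}$. For $\sigma>0$ it is at most $\mathbb E[|e|^2/4\sigma]$. This proves Theorem 3. ∎

### 3.4 A list decoding test function

Let $\Omega$ be a finite set. Suppose each $\omega\in\Omega$ has a probability path $p^\omega$ and a nonempty set $H^\omega\subset\mathcal Y$, where $|\mathcal Y|\le K^{241}$. Let $\mathbb E_z$ average over $\omega$ with weights proportional to $p^\omega(z)$, and put $\iota(z)^2=\mathbb E_z|\nabla\log p^\omega(z)|^2$.

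We use the saturating function

$$
\Phi(s)=\log\big(K-(K-1)e^{-s}\big).
$$

On $[0,\infty)$ it increases from $0$ towards $\log K$, and

$$
0<\Phi'\le(K-1)e^{-s},\qquad -\Phi''=\Phi'+(\Phi')^2. \tag{6}
$$

For $\psi\in\mathbb R^{\mathcal Y}$ and $H\subset\mathcal Y$, write $\psi(H)=\sum_{y\in H}\psi(y)$. Define

$$
\psi_z=\operatorname*{arg\,max}_{\psi\ge0,\ \|\psi\|_2\le K^{10}}\ \mathbb E_z\,\Phi(\psi(H^\omega)),\qquad \varphi^\omega(z)=\Phi(\psi_z(H^\omega)). \tag{7}
$$

Thus $\psi_z$ is the best weighted list of guesses for an element of $H$. Write $G=\nabla\varphi^\omega$, $w=\Phi'(\psi_z(H^\omega))$ and $\|\nabla\psi\|^2=\sum_y|\nabla\psi_z(y)|^2$, with all gradients taken in $x$.

**Lemma 2.** *The maximizer $\psi_z$ is unique and smooth in $z$, and $0<\varphi^\omega<\log K$. At every $z$:*

*(i) $\mathbb E_z\partial_t\varphi=0$ and $\mathbb E_zG=0$.*

*(ii) $\mathbb E_z|G|^2\le\mathbb E_z\langle\nabla\log p,G\rangle\le\iota^2$.*

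*(iii) $\mathbb E_z\big[|G|\,\mathbf 1\{Q\cap H\ne\emptyset\}\big]\le K^{-4}\iota$ for every $Q\subset\mathcal Y$ with $|Q|\le K$.*

*(iv) $(\mathbb E_zw)\|\nabla\psi\|\le K^{66}\iota$.*

*Proof.* The objective $F$ in (7) is concave. Its gradient $\mathbb E_z[w\mathbf 1_H]$ is nonnegative and nonzero. A maximizer also maximizes the linearization of $F$ at that point, so it satisfies

$$
\mathbb E_z[w\mathbf 1_H]=\lambda\psi,\qquad\|\psi\|_2=K^{10},\qquad\lambda>0. \tag{8}
$$

Conversely, (8) implies optimality. The midpoint of two different maximizers would be a maximizer of smaller norm, so the maximizer is unique. By (8), $\psi$ is positive on each $H^\omega$, which gives the bounds on $\varphi$.

The Jacobian of $(\psi,\lambda)\mapsto(\lambda\psi-F'(\psi),\frac12\|\psi\|_2^2)$ is

$$
\begin{pmatrix}\lambda I-F''&\psi\\ \psi^{\top}&0\end{pmatrix}.
$$

It is invertible, because $\lambda I-F''$ is positive definite and $\psi\ne0$. The implicit function theorem gives smooth solutions of (8) for nearby $z$. These are nonnegative by (8), so they are the maximizers.

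Let a dot denote differentiation in any direction of $(t,x)$. Since $\|\psi\|_2$ is constant,

$$
\mathbb E_z\dot\varphi=\mathbb E_z[w\dot\psi(H)]=\lambda\langle\psi,\dot\psi\rangle=0,
$$

which is (i).

Now differentiate the first equation in (8) and take the inner product with $\dot\psi$. The weights of $\mathbb E_z$ have logarithmic derivative $\dot p/p-\mathbb E_z[\dot p/p]$, and the second term contributes nothing by (i). Using (6) and summing over an orthonormal basis of $T_x\mathcal M$, we obtain

$$
\mathbb E_z\langle\nabla\log p,G\rangle=\mathbb E_z|G|^2+\mathbb E_z\big[w|\nabla\psi(H)|^2\big]+\lambda\|\nabla\psi\|^2. \tag{9}
$$

Call this quantity $S$. Cauchy–Schwarz gives $S\le\iota(\mathbb E_z|G|^2)^{1/2}\le\iota\sqrt S$, so $S\le\iota^2$. This proves (ii), and bounds each term on the right of (9) by $\iota^2$.

Pairing (8) with $\psi$ gives $\lambda K^{20}=\mathbb E_z[w\psi(H)]\le K$. Therefore

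$$
\mathbb E_z[w\mathbf 1\{Q\cap H\ne\emptyset\}]\le\lambda\psi(Q)\le K^{-19}\cdot K^{1/2}\cdot K^{10}\le K^{-8}.
$$

Since $G=w\nabla\psi(H)$, Cauchy–Schwarz and the middle term of (9) give (iii).

Summing (8) over $\mathcal Y$ gives $\mathbb E_zw\le\lambda\|\psi\|_1\le\lambda K^{131}$. Also $w\le K$. Hence $(\mathbb E_zw)^2\|\nabla\psi\|^2\le K^{132}\lambda\|\nabla\psi\|^2\le K^{132}\iota^2$, which is (iv). ∎

Part (i) says that a field that knows nothing about $H$ produces no flux of $\varphi$. Part (iii) says that testing $K$ guesses hardly changes this. Appendix B shows that, when the sampler is shallow, the network can do essentially nothing more.

## 4. Previous works

### 4.1 Relations to lower bounds for diffusion and flow models

The closest results concern specific paths.

- Ghio et al. (2024) use spin glass analysis to identify distributions for which Gaussian denoising or autoregressive sampling meets a hard phase.
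- Montanari & Vu (2025) assume an information–computation gap and treat Gaussian noising. They exhibit easily sampled distributions with nearly optimal polynomial-time drifts that sample incorrectly. The near-optimality of the zero field in Theorem 2 is analogous.
- Dogariu & Bruna (2026) construct targets generated by small residual networks whose Ornstein–Uhlenbeck drifts need wide two-layer networks.

These results use no oracle, so their assumptions are not comparable with ours. Each leaves open that another path would work. Theorems 2 and 3 treat all paths at once, including learned nonlinear ones, and allow networks of exponential depth. They also treat every field that generates the path, rather than only the denoising field.

Two other kinds of lower bound address different resources. Song (2024) studies the hardness of learning scores from samples, whereas our parameters may be chosen with full knowledge of the data. Xun & Price (2026) bound the number of score evaluations needed for generation, whereas we bound the sequential work needed to produce a training point.

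### 4.2 Relations to random oracle techniques

Fixing a small part of a random oracle in order to neutralize advice is due to Unruh (2007). The version based on dense distributions, Lemma 3 below, comes from Göös et al. (2016) and Coretti et al. (2018). The fact that oracle chains must be traversed sequentially is standard; see Mahmoody et al. (2013). Lemma 2(i) is the envelope identity familiar from proper scoring rules (Savage, 1971). The new ingredients are the test function (7), the identity (9), and their use to convert query restrictions into a bound on the mass conservation residual.

## 5. Limitations and Future Work

The separation is a worst-case statement relative to an oracle, and the exponent $1/480$ is not optimized. We do not know how to obtain it for all paths from a standard cryptographic assumption.

The theorems bound the matching losses. They do not show that every minimizer generates poor samples: the teacher itself has the correct endpoint, and a large loss on every admissible shallow path.

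Speeds above $K$ and Fisher information above $K^2$ are not covered. Such speeds can arise in Moser Flow (Rozen et al., 2021), which divides a flux by a possibly tiny density. Models with jumps are also outside our setting.

## 6. Conclusions

Relative to a random oracle, freedom in the choice of path does not replace simulation. There are distributions that a small CNF represents exactly, so that it maximizes the population likelihood, but for which every matchable path needs half of the flow's depth to sample. With less depth, exponentially larger models and learned paths improve the PPD only negligibly over a model that outputs noise.

## A. Proof of Theorem 1

**The field.** Let $\mu_\kappa\propto\exp(\kappa\cos2\pi kx)$ with $k\in\{1,2\}$. With $\kappa$ as time, this path is generated by the smooth periodic field

$$
V_\kappa(x)=-\frac1{\mu_\kappa(x)}\int_0^x\partial_\kappa\mu_\kappa .
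$$

By symmetry, $\partial_\kappa\mu_\kappa$ integrates to zero over $[0,1/(2k)]$. On this interval $\mu_\kappa$ is nonincreasing and $|\partial_\kappa\mu_\kappa|\le2\mu_\kappa$. Writing the integral over $[x,1/(2k)]$ instead gives $|V_\kappa|\le1$ there, and by symmetry everywhere. Equation (1) then gives $|V_\kappa'|\le2+4\pi\kappa$.

The displacement in stage $j\ge1$ is smooth, because $\chi$ vanishes near the points where rounding changes. It needs one query, and has norm $O(\sqrt n)$ and Lipschitz constant $O(n)$. Altogether, $v^\star$ has speed $O(n^{5/2}T^2)\le K$ and Lipschitz constant $O(n^4T^3)$.

**The data.** After stage 0 the state is $\frac12(c_0(a),c_1(a))+Z$, where $a$ is a uniform seed and $Z$ is independent of $a$. On seed coordinates we take $Z_i\in[-\frac14,\frac14)$. Each coordinate of $Z$ is at distance at least $\frac18$ from $0$ with probability at most

$$
O(\sqrt{\kappa_1})\,e^{-(1-\cos(\pi/4))\kappa_1}\le e^{-\kappa_1/4}.
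$$

If no coordinate is, the remaining stages act locally as translations, and the final state is

$$
\tfrac12\big(c_T(a),c_{T+1}(a)\big)+Z. \tag{10}
$$

So (10) fails with probability at most $de^{-\kappa_1/4}\le K^{-300}$.

**Fisher information.** Let $q$ be the teacher's path. During stage 0, $|\nabla\log q|\le4\pi\kappa_1\sqrt d$. Each later stage is a volume-preserving shear whose inverse has a Jacobian of norm $O(n)$. This Jacobian is the identity outside the exceptional event above. So, for every $t$,

$$
\int|\nabla\log q_t|^2q_t\le16\pi^2\kappa_1^2d\,\big(1+de^{-\kappa_1/4}\,O(n)^{2T}\big)=O(d^5T^2). \tag{11}
$$

**The sampler.** Take $p=q$, so that the residual of $v^\star$ is zero. If $t$ lies in a stage $j\le h$, draw from the prior and run the teacher forward, using $j$ queries. If $j>h$, take a data sample and run the teacher backward, using $T-j+1\le h$ queries. ∎

## B. Proof of Lemma 1

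### B.1 Dense sets

Put $\gamma=K^{-9}$. For finite sets $\Sigma$ and $I$, call $\mathcal X\subset\Sigma^I$ *dense* if a uniform $X\in\mathcal X$ satisfies

$$
\Pr(X_J=\beta)\le(e^\gamma/|\Sigma|)^{|J|}\qquad\text{for all }J\subset I,\ \beta\in\Sigma^J.
$$

**Lemma 3.** *Suppose $\mathcal X\subset\Sigma^I$ has relative size at least $e^{-\Delta}$. One can fix the values of at most $\Delta/\gamma$ coordinates so that the resulting section of $\mathcal X$ is dense and has relative size at least $e^{-\Delta}$.*

*Proof.* Choose a maximal $J$ for which some $\beta$ has $\Pr(X_J=\beta)\ge(e^\gamma/|\Sigma|)^{|J|}$. The empty set qualifies, so such a $J$ exists. The section at $X_J=\beta$ has relative size at least $e^{\gamma|J|-\Delta}$, so $|J|\le\Delta/\gamma$. It is dense by maximality. ∎

Consider a randomized procedure that adaptively reads at most $3K$ coordinates. Once its randomness is fixed, each of its transcripts is an event of the form $\{X_J=\beta\}$. This gives the following comparison.

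**(D)** Every event decided by the procedure has probability, on a dense set, at most $e^{3K\gamma}\le2$ times its probability under independent uniform coordinates. The two laws of its output are within $3K^{-8}$ in TV.

### B.2 Choosing $\Omega$

Let $C$ be any array of labels $(c_2(a),\dots,c_{T+1}(a))$, indexed by seeds, and let $g$ be any oracle. If $C$ has no collision at levels up to $T$, define $f[g,C]$ by overwriting $g$ with the values

$$
f_j(c_j(a))=c_{j-1}(a)\oplus c_{j+1}(a). \tag{12}
$$

The chains of $f[g,C]$ are exactly $C$. Each collision-free $f$ arises from one such $C$ and from $2^{nTK^{20}}$ choices of $g$. The latter is also the total number of arrays. Hence the pairs $(g,C)$ that produce an element of $\mathcal F$ have relative size at least $e^{-2K}$.

By averaging, fix $g$ so that the corresponding set of arrays has relative size at least $e^{-2K}$. Apply Lemma 3, with one coordinate per seed. This fixes the chains of a set $A_1$ of at most $2K^{10}$ seeds, and leaves a dense set $\mathcal X$.

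Generate the sampler's batch from independent uniform seeds $a_1,\dots,a_K$ and noises $Z_1,\dots,Z_K$, as in Appendix A. Let $\xi$ collect these noises and the sampler's private randomness. Let $t$ be uniform, and let $x$ be the output.

We compare this with a *restricted run*, whose data inputs are given by formula (10). In round $k\le h-1$, call a pair $(j,a)$ *visible* if one of the following holds:

- $a\in A_1$;
- $j\le k$, and $(1,c_1(a))$ has been queried in this round or earlier;
- $j>T-k$, and $a$ belongs to the batch.

The restricted run answers $(j,c)$ by (12) if $c=c_j(a)$ for a visible pair, and by $g_j(c)$ otherwise. On arrays with collisions, it breaks ties by taking the smallest answer. Let $x^\circ$ be its output. Then $x=x^\circ$, unless (10) fails for some batch element or the restricted run queries $(j,c_j(a))$ for an invisible pair.

Suppose first that the chains outside $A_1$ are independent and uniform. When the queries of round $k$ are chosen, the run has used only:

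- the chains of $A_1$;
- labels at levels at most $k$, for seeds whose first label was queried earlier;
- labels at levels above $T-k$, for batch seeds.

All these pairs are visible in round $k$. So the label of an invisible pair with $j\ge2$ is still uniform given the past. A pair with $j=1$ becomes visible as soon as it is queried. For a fixed seed $a$, an invisible pair $(j,a)$ is therefore hit with probability at most $K\cdot2^{-n}=K^{-239}$.

This event is decided by reading at most $2K+1$ chains. By (D) and a union bound over seeds, a uniform $C\in\mathcal X$ gives

$$
\Pr(x\ne x^\circ)\le2K^{-219}+K^{-299}\le\tfrac12K^{-200}.
$$

By Markov's inequality, at least half of the arrays in $\mathcal X$ satisfy

$$
\Pr(x\ne x^\circ\mid C)\le K^{-200}. \tag{13}
$$

Keep only those arrays. They have relative size at least $e^{-3K}$.

Split each chain into a left half $(c_2,\dots,c_h)$ and a right half $\omega_a=(c_{h+1},\dots,c_{T+1})$. By averaging, fix all the remaining left halves so that the set of right halves still has relative size at least $e^{-3K}$. Apply Lemma 3 again.

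We obtain a set $A\supset A_1$ of at most $5K^{10}$ seeds whose chains are fixed, and a dense set $\Omega$ of tuples $\omega=(\omega_a)_{a\notin A}$. We identify each $\omega\in\Omega$ with its oracle. It belongs to $\mathcal F$ and satisfies (13). From now on $\omega$ is uniform on $\Omega$, unless stated otherwise.

Let $B=(\omega_{a_1},\dots,\omega_{a_K})$ be the right halves of the batch, *without their seeds*. Because $k\le h-1$, the second visibility rule uses only left halves. The third rule and the inputs (10) use only $B$. Hence

$$
x^\circ=\mathsf S(t,\xi,B) \tag{14}
$$

for a fixed function $\mathsf S$, defined for all $B$. This is where the depth restriction enters. Write $z=(t,x)$ and $z^\circ=(t,x^\circ)$.

### B.3 Properties (a) and (b)

Apply Section 3.4 with

$$
\mathcal Y=\{h+1,\dots,T\}\times\{0,1\}^n,\qquad H^\omega=\{(j,c_j(a)):a\notin A,\ h<j\le T\}.
$$

By Bayes' rule, the average $\mathbb E_z$ used there is conditional expectation given $z$. Also $\mathbb E\iota^2\le\Lambda^2\le K^2$. So (b) follows from Lemma 2.

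At $t=0$ all the densities equal $\pi_\theta$, so $\omega$ is independent of $x$. Since $\Omega$ is dense, each $y\in\mathcal Y$ lies in $H$ with probability at most $2K^{-220}$. Using $\Phi(s)\le Ks$ and $\|\psi\|_1\le K^{131}$, we get $m(0)\le2K^{-88}$.

At $t=1$, let $y(x)=(T,c)$, where $c$ consists of the first $n$ bits of $\rho(x)$. Admissibility and (10) give

$$
\Pr(y(x)\in H)\ge1-\varepsilon-K^{-300}-|A|K^{-20}.
$$

Compare $\psi_z$ with the feasible vector $K^{10}\mathbf 1_{\{y(x)\}}$. This gives

$$
m(1)\ge\Phi(K^{10})\Pr(y(x)\in H)\ge(1-\varepsilon)\log K-O(K^{-9}),
$$

which proves (a).

### B.4 The gradient is nearly a function of $(z,B)$

Let $\bar G=\mathbb E[G\mid z,B]$. We show that

$$
\mathbb E|G-\bar G|=O(K^{-3}). \tag{15}
$$

Let $H_B=\{(j,c_j(a_i)):i\le K,\ h<j\le T\}$. This set is a function of $B$. The batch meets $A$ with probability $O(K^{-9})$, and otherwise $H_B\subset H$.

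Let $L_z\subset\mathcal Y$ contain the $K^{190}$ indices with largest $\psi_z(y)$ and the $K^{190}$ indices with largest $|\nabla\psi_z(y)|$, with ties broken in a fixed order. For a seed $a\notin A$, consider the event that $a$ is outside the batch and some $(j,c_j(a))$ lies in $L_{z^\circ}$. By (14), this event is decided by reading at most $K+1$ coordinates of $\omega$. Under independent uniform coordinates it has probability at most $2K^{-50}$. By (D), (13) and a union bound,

$$
\Pr\big((H\setminus H_B)\cap L_z\ne\emptyset\big)=O(K^{-30}).
$$

Let $\mathcal E$ be the event that $H_B\subset H$ and $H\setminus H_B$ avoids $L_z$. Its complement has probability $O(K^{-9})$. Outside $L_z$, each entry of $\psi$ or $\nabla\psi$ is at most $K^{-95}$ times the corresponding Euclidean norm. Since $|H|\le K^{21}$, on $\mathcal E$ we have

$$
\psi(H\setminus H_B)\le K^{-64},\qquad|\nabla\psi(H\setminus H_B)|\le K^{-74}\|\nabla\psi\| .
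$$

Define $G'=\Phi'(\psi(H_B))\nabla\psi(H_B)$, a function of $(z,B)$. By (6), $|(\log\Phi')'|\le K$. So on $\mathcal E$,

$$
G'=\vartheta\,\big(G-w\nabla\psi(H\setminus H_B)\big)\qquad\text{with }1\le\vartheta\le1+2K^{-63}.
$$

Lemma 2(iv) now gives

$$
\mathbb E\big[|G-G'|\mathbf 1_{\mathcal E}\big]\le2K^{-63}\,\mathbb E|G|+2K^{-74}K^{66}\,\mathbb E\iota=O(K^{-7}).
$$

Take two copies $(G_1,\mathcal E_1)$ and $(G_2,\mathcal E_2)$ that are independent given $(z,B)$. They share the same $G'$. By Jensen's inequality and Cauchy–Schwarz,

$$
\mathbb E|G-\bar G|\le\mathbb E|G_1-G_2|\le O(K^{-7})+2K\sqrt{2\Pr(\mathcal E^c)} .
$$

This proves (15).

### B.5 The network can only guess the batch

Define a *restricted run of the network* at $z$ as follows. A seed $a$ is *open* if $a\in A$ or if the query $(h,c_h(a))$ has been made.

- Queries at levels $j\le h$ receive their true answers. These depend only on $g$, the fixed left halves, and the right halves of open seeds.
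- A query $(j,c)$ with $j>h$ is answered by (12) if $c=c_j(a)$ for an open seed, and by $g_j(c)$ otherwise. Ties are broken as before.

This run reads at most $K$ coordinates of $\omega$. Let $v^\circ$ be its output, and let $Q\subset\mathcal Y$ be its set of queries at levels above $h$.

We have $v=v^\circ$ unless some query hits the right half of a seed that is not yet open. If that seed belongs to the batch, then $Q\cap H_B\ne\emptyset$.

Hits on other seeds have probability $O(K^{-200})$. Indeed, replace $z$ by $z^\circ$ using (13), and fix a seed outside the batch. Its right half is not read until the seed is opened. Under independent uniform coordinates it is therefore hit beforehand with probability at most $K^{-239}$. This event is decided by reading at most $2K+1$ coordinates, so (D) and a union bound apply.

Let $\nu_z$ be the law of $(v^\circ,Q)$ when the restricted run at a fixed $z$ uses independent uniform coordinates. We claim that

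$$
\mathrm{TV}\big(\operatorname{Law}(z,B,v^\circ,Q),\ \operatorname{Law}(z,B)\otimes\nu_z\big)=O(K^{-8}). \tag{16}
$$

Replacing $z$ by $z^\circ$ costs at most $K^{-200}$. The experiment then reads at most $2K$ coordinates. By (D), making them independent and uniform costs at most $3K^{-8}$.

Compare this uniform experiment with an *ideal* one. Draw a uniform $B'$ and an independent uniform $\omega'$. Put $z'=(t,\mathsf S(t,\xi,B'))$, and perform the restricted run at $z'$ on $\omega'$. The resulting law is exactly $\operatorname{Law}(z',B')\otimes\nu_{z'}$.

Now draw the batch seeds independently. If they are distinct and outside $A$, overwrite each $\omega'_{a_i}$ with $B'_i$. Otherwise leave $\omega'$ unchanged. The resulting tuple is uniform and independent of the seeds, so it realizes the uniform experiment. The two experiments agree if the batch seeds are distinct and none is open at the end of the ideal run. This fails with probability at most

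$$
K(2K+|A|)K^{-20}=O(K^{-9}).
$$

Thus the real and ideal laws are within $O(K^{-8})$ in TV. So are their $(z,B)$ marginals, and (16) follows.

### B.6 Property (c)

By (16) and a maximal coupling given $(z,B)$, there is a pair $(v^*,Q^*)$ whose conditional law given $(z,B)$ is $\nu_z$, and which equals $(v^\circ,Q)$ with probability $1-O(K^{-8})$. Consequently,

$$
|v-v^*|\le2K\big(\mathbf 1\{Q^*\cap H_B\ne\emptyset\}+\mathbf 1_{\mathcal N}\big)
$$

for an event $\mathcal N$ of probability $O(K^{-8})$.

Let $s(t)$ be the sign of $\mathbb E_t\langle v,G\rangle$. Then

$$
\int_0^1|\mathbb E_t\langle v,G\rangle|\,dt=\mathbb E\big[s\langle v,G-\bar G\rangle\big]+\mathbb E\big[s\langle v^*,\bar G\rangle\big]+\mathbb E\big[s\langle v-v^*,\bar G\rangle\big].
$$

The first term is $O(K^{-2})$, by (15) and $|v|\le K$.

The second term is zero. Indeed, $\mathbb E[v^*\mid z,B]$ depends only on $z$, while $\mathbb E_z\bar G=\mathbb E_zG=0$ by Lemma 2(i).

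In the third term, the event $\mathcal N$ contributes at most $2K\cdot K\sqrt{\Pr(\mathcal N)}=O(K^{-2})$. For the remaining part, draw $Q'$ from the second marginal of $\nu_z$, independently of everything else given $z$. Then $(z,B,Q')$ has the same law as $(z,B,Q^*)$. Jensen's inequality and Lemma 2(iii) give

$$
\begin{aligned}
\mathbb E\big[|\bar G|\mathbf 1\{Q^*\cap H_B\ne\emptyset\}\big]
&\le\mathbb E\big[|G|\mathbf 1\{Q'\cap H_B\ne\emptyset\}\big]\\
&\le\mathbb E\big[|G|\mathbf 1\{Q'\cap H\ne\emptyset\}\big]+K\sqrt{\Pr(H_B\not\subset H)}\\
&\le K^{-4}\,\mathbb E\iota+O(K^{-7/2})=O(K^{-3}).
\end{aligned}
$$

After multiplication by $2K$, this is also $O(K^{-2})$. This proves (c) and completes the proof of Lemma 1. ∎
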